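# The Maximal Rank of Complex 3 × n × n Tensors with an Invertible Slice, and the Accuracy of the Strassen–Ottaviani Flattening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal rank of a complex $3\times n\times n$ tensor is known to lie between about $7n/4$ and the bound $2n-1$ stated by Atkinson and Stephens in 1979. We close this gap, up to an additive constant, for tensors whose slices have an invertible linear combination: their maximal rank lies between $7\lfloor n/4\rfloor$ and $7\lceil n/4\rceil+6$. Consequently, if the Strassen–Ottaviani flattening of such a tensor has rank $s$, then the tensor rank lies between $s/2$ and $7s/8+12$, and both coefficients are optimal. For arbitrary complex $3\times n\times n$ tensors we prove the bound $17n/9+12$, so the leading constant $2$ is not sharp there either.

**Key words.** tensor rank, maximal rank, Strassen–Ottaviani flattening, matrix pencil, degeneration

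**MSC codes.** 15A69, 15A22, 14N07

## 1. Introduction

A color image is a tensor with three slices, and many methods for completing such a tensor minimize a surrogate for its canonical polyadic (CP) rank. He, Hu, and Huang [9] proposed a surrogate built on the Strassen–Ottaviani flattening [12, 13]. Their reason is that this matrix detects ranks larger than the side length of the image, which the usual unfoldings cannot do. Half its rank is always a lower bound for the CP rank, and equality holds for generic tensors of a given rank in a suitable range [9, Theorems 3.1 and 3.2].

Data need not be generic, and this raises two questions. How large can the CP rank of a tensor with three slices be? By how much can the flattening underestimate it?

For two slices, the maximal rank was found by Grigoriev [8] and Ja'Ja' [10]. It is $\lfloor 3n/2\rfloor$ for $n\times n$ slices, and the proof uses the Kronecker normal form. No comparable normal form exists for three slices. The generic rank is then $\lceil 3n/2\rceil$ for $n\ge2$ [13], and substitution arguments give examples of rank $7\lfloor n/4\rfloor$, such as three slices of the tensors of Alexeev, Forbes, and Tsimerman [1]. Atkinson and Stephens [3] stated the upper bound $2n-1$, and Sumi, Miyazaki, and Sakata [14] supplied a proof. To our knowledge, its leading constant has not been improved, even for tensors with an invertible slice. The general bound of twice the generic rank [4] is weaker in this format. Buczyński and Michałek [5] recently showed that maximal and generic rank agree asymptotically for $n\times n\times n$ tensors, but the examples above rule this out for three slices.

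We work over $\mathbb C$ and call any nontrivial linear combination of the three matrices a *slice*. The contributions are as follows.

- Every $3\times n\times n$ tensor with an invertible slice has rank at most $7\lceil n/4\rceil+6$ (Theorem 5.1). The known examples are therefore extremal in this class up to an additive constant. For $n=256$, the image size used in [9], the maximum lies between $448$ and $454$, whereas the earlier upper bound was $511$.
- For these tensors, $\frac12\operatorname{rank}_{\rm SO}\le\operatorname{rank}\le\frac78\operatorname{rank}_{\rm SO}+12$, where $\operatorname{rank}_{\rm SO}$ is the rank of the flattening. Both coefficients are optimal (Theorem 5.2).
- Every $3\times n\times n$ tensor has rank at most $17n/9+12$ (Theorem 5.3). We do not determine the optimal constant when all slices are singular.

An invertible slice is also the hypothesis of Strassen's commutator bound [13]. It holds, for example, for a square image with one nonsingular channel.

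The proof distinguishes tensors by the least rank of a slice. When this is at most $n/2$, we reduce to matrix pencils. Part of that reduction refines the subtraction of a diagonal tensor used in [2, 3, 14]. When it exceeds $n/2$, we degenerate the tensor to a direct sum of $2\times2$ blocks and decompose that sum so that the differential of the summation map is surjective. This step is in the spirit of Terracini's lemma [11] and of the regular decompositions of zero in [5]. The blocks need $3n/2$ terms, and another $n/4$ terms, each equal to zero, make the differential surjective.

Section 2 collects notation and tools. Sections 3 and 4 treat the two regimes, section 5 proves the main theorems, and section 6 states what remains open.

## 2. Preliminaries

### 2.1. Notations

Let $\mathbb A=\mathbb C^3$ have basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and let
$$\mathcal T=\sum_{i=1}^3\mathbf e_i\otimes X_i\in\mathbb A\otimes\mathbb C^m\otimes\mathbb C^n .$$
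A nonzero $\xi=(x,y,z)\in\mathbb A^*$ defines the slice $T(\xi)=xX_1+yX_2+zX_3$ and the line $\ell_\xi=\{\xi=0\}$ in the plane $\mathbb P(\mathbb A)$. We write $\mu=\mu(\mathcal T)$ and $\tau=\tau(\mathcal T)$ for the least and the greatest rank of a slice. "Generic" means belonging to a suitable nonempty Zariski open set.

The columns of $\mathcal T$ are elements of $\mathbb A\otimes\mathbb C^m$. The rank of $\mathcal T$ is the least number of rank one elements whose span contains all columns.

A row vector $\mathbf h$ is *thin* if $\mathbf h\mathcal T\in\mathbb A\otimes\mathbb C^n$ has rank at most one. Thin column vectors are defined in the same way. For a point $a\in\mathbb P(\mathbb A)$, take a basis $\xi,\eta$ of the forms vanishing at $a$ and set
$$\kappa_r(a)=m-\operatorname{rank}\begin{bmatrix}T(\xi)&T(\eta)\end{bmatrix},\qquad 
\kappa_c(a)=n-\operatorname{rank}\begin{bmatrix}T(\xi)\\T(\eta)\end{bmatrix}.$$
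Thus $\kappa_r(a)$ is the dimension of the space $\{\mathbf h:\mathbf h\mathcal T\in a\otimes\mathbb C^n\}$ of thin rows at $a$, and $\kappa_c(a)$ is its analogue for columns. Put
$$k_r=\min_{\ell}\max_{a\in\ell}\kappa_r(a),\qquad k_c=\min_{\ell}\max_{a\in\ell}\kappa_c(a),$$
where $\ell$ ranges over all lines. By semicontinuity, a generic line attains both minima. Since $\kappa_c(a)\le\dim\ker T(\xi)$ for $a\in\ell_\xi$, we have
$$k_c\le n-\tau. \tag{2.1}$$

Suppose that there are $q$ independent thin rows. Together with the rows of a generic $\Pi\in\mathbb C^{(m-q)\times m}$ they form a basis, so
$$\operatorname{rank}\mathcal T\le q+\operatorname{rank}(\Pi\mathcal T). \tag{2.2}$$
Here $\Pi\mathcal T$ has slices $\Pi T(\xi)$. The same statement holds for columns.

### 2.2. Matrix pencils

A *pencil* is a tensor in $\mathbb C^2\otimes\mathbb C^m\otimes\mathbb C^n$. Its Kronecker form consists of zero rows and columns, blocks of sizes $\epsilon_i\times(\epsilon_i+1)$ and $(\eta_j+1)\times\eta_j$ with $\epsilon_i,\eta_j\ge1$, and a regular part of some size $f$. Let $\delta$ be the largest number of Jordan blocks of size at least two belonging to one eigenvalue, possibly infinite. The theorem of Grigoriev and Ja'Ja' [8, 10] (see also [6, Chapter 19]) states that the rank of the pencil is
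$$\sum_i(\epsilon_i+1)+\sum_j(\eta_j+1)+f+\delta. \tag{2.3}$$

**Lemma 2.1.** *An $m\times n$ pencil $\mathcal P$ has rank at most $m+n-\mu(\mathcal P)$. If $m=n$, its rank is at most $3n/2$.*

*Proof.* Let $J$ be the number of indices $\eta_j$. Counting columns shows that (2.3) is at most $n+J+\delta$. Some slice has a left kernel of dimension at least $J+\delta$, so $J+\delta\le m-\mu(\mathcal P)$. For $m=n$, average the resulting bound with the obvious bound $n+\mu(\mathcal P)$. ∎

### 2.3. Generic projections

We will use the following dimension count three times.

**Lemma 2.2.** *Let $\Gamma$ be a finite union of projective lines, $\Theta$ an irreducible variety, and $\mathsf B\subseteq\Gamma\times\Theta$ a constructible set. If each fiber $\mathsf B_a$, $a\in\Gamma$, has codimension at least two in $\Theta$, then a generic point of $\Theta$ lies in none of these fibers.*

*Proof.* We have $\dim\mathsf B\le\dim\Theta-1$, so the projection of $\mathsf B$ to $\Theta$ is not dense. ∎

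The next lemma limits the number of thin columns that a generic projection can create.

**Lemma 2.3.** *Let $\mathcal T\in\mathbb A\otimes\mathbb C^m\otimes\mathbb C^n$, let $\Gamma\subset\mathbb P(\mathbb A)$ be a finite union of lines, and let $1\le d\le m$. A generic $\Pi\in\mathbb C^{d\times m}$ satisfies*
$$\operatorname{rank}\begin{bmatrix}\Pi T(\xi)\\ \Pi T(\eta)\end{bmatrix}\ge\min\{2d,\ d+\mu-1,\ n-\kappa_c(a)\}-2$$
*for every $a\in\Gamma$, where $\xi,\eta$ is a basis of the forms vanishing at $a$.*

*Proof.* Fix $a$, and put $S=T(\xi)$, $S'=T(\eta)$, and $\nu=n-\kappa_c(a)$. Denote the rank on the left by $F(\Pi)$ and its maximum by $F_*$. We first show that
$$F_*\ge\min\{2d,\ d+\mu-1,\ \nu\}. \tag{2.4}$$

Let $d_0=\max\{0,\min\{d,\mu-1,\lfloor\nu/2\rfloor\}\}$. The space of relations
$$R=\{(\mathbf h,\mathbf h'):\mathbf hS+\mathbf h'S'=0\}$$
has dimension $2m-\nu$. We claim that a generic $d_0$-dimensional space $H$ of rows satisfies $(H\oplus H)\cap R=0$. We may assume $d_0\ge1$, and we consider two kinds of relation.

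- Relations with independent components form a projective family of dimension at most $2m-\nu-1$. Containing both components is a condition on $H$ of codimension at least $2(m-d_0)\ge2m-\nu$.
- A nonzero relation with dependent components gives a nonzero row annihilating a nontrivial combination of $S$ and $S'$. Such rows form a projective family of dimension at most $m-\mu$. Containing one is a condition on $H$ of codimension $m-d_0>m-\mu$.

The claim follows, and so $d_0$ suitable rows give rank $2d_0$. Until the rank reaches $\nu$, each further row can be chosen to increase it. Hence $F_*\ge\min\{\nu,d+d_0\}$, which implies (2.4).

Next, the closed set $\{F\le F_*-3\}$ has codimension at least two. Otherwise it would contain a hypersurface, whose equation involves some entry of $\Pi$. A generic $\Pi$ could be moved onto that hypersurface by changing this entry alone. Such a change alters $F$ by at most two, which is a contradiction. Lemma 2.2 now completes the proof. ∎

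## 3. Decompositions along lines

A sum of terms $\mathbf a\otimes\mathbf b\otimes\mathbf c$ whose points $[\mathbf a]$ lie on a line is a pencil. In this section we construct decompositions from pencils on one or two lines, together with some additional terms.

### 3.1. One line

**Proposition 3.1.** *Let $\mathcal T\in\mathbb A\otimes\mathbb C^n\otimes\mathbb C^n$ have a slice $T(\xi)$ of rank $t$. If $\kappa_r(a)\le\kappa$ and $\kappa_c(a)\le\kappa$ for all $a\in\ell_\xi$, then*
$$\operatorname{rank}\mathcal T\le n+t+\kappa+1 .$$

*Proof.* Choose coordinates with $T(\xi)=X_1=\operatorname{diag}(I_t,0)$. For $G\in\mathrm{GL}_t$ and $\mathbf u,\mathbf v\in\mathbb C^t$, the tensor
$$\big(I_t,\ G\operatorname{diag}(\mathbf u)G^{-1},\ G\operatorname{diag}(\mathbf v)G^{-1}\big)$$
has rank $t$. Subtracting it from the upper left corner of $\mathcal T$ leaves a pencil $\mathcal P$. By Lemma 2.1, it suffices to arrange that $\mu(\mathcal P)\ge n-\kappa-1$.

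Fix $(y,z)\ne0$ and put $S=yX_2+zX_3$. The corresponding slice of $\mathcal P$ is
$$M(D)=\begin{bmatrix}S_{11}-D&S_{12}\\S_{21}&S_{22}\end{bmatrix},\qquad D=G\operatorname{diag}(\mathbf w)G^{-1},\quad \mathbf w=y\mathbf u+z\mathbf v .$$
Define
$$s=\operatorname{rank}S_{22},\qquad \alpha=\operatorname{rank}\begin{bmatrix}S_{21}&S_{22}\end{bmatrix}-s,\qquad \beta=\operatorname{rank}\begin{bmatrix}S_{12}\\S_{22}\end{bmatrix}-s .$$
For arbitrary $D\in\mathbb C^{t\times t}$, block elimination gives
$$\operatorname{rank}M(D)=s+\alpha+\beta+\operatorname{rank}L(D),$$
where $L$ is an affine map onto the space of $(t-\beta)\times(t-\alpha)$ matrices. The maximal rank of $M(D)$ is therefore
$$t+s+\min\{\alpha,\beta\}=\min\left\{\operatorname{rank}\begin{bmatrix}X_1&S\end{bmatrix},\ \operatorname{rank}\begin{bmatrix}X_1\\S\end{bmatrix}\right\}\ge n-\kappa .$$
Moreover, the set $\mathsf D$ of matrices $D$ with $\operatorname{rank}M(D)\le n-\kappa-2$ is empty or has codimension at least four.

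Consider the map $(G,\mathbf w)\mapsto D$, whose domain has dimension $t^2+t$. Outside a set of codimension two, $\mathbf w$ has at least $t-1$ distinct entries. There the fibers have dimension at most $t+2$, since their dimension is that of the centralizer of $\operatorname{diag}(\mathbf w)$. The preimage of $\mathsf D$ thus has codimension at least two. The same is true in the variables $(G,\mathbf u,\mathbf v)$, because $(\mathbf u,\mathbf v)\mapsto\mathbf w$ is linear and onto.

By Lemma 2.2, a generic choice of $(G,\mathbf u,\mathbf v)$ works for all $[y:z]$ at once. ∎

### 3.2. Two lines

**Lemma 3.2.** *Let $\mathcal T\in\mathbb A\otimes\mathbb C^m\otimes\mathbb C^n$, and let $\ell_1\ne\ell_2$ be lines on which $\kappa_c\le\kappa$. Then $\mathcal T$ is a sum of at most $2m+\kappa+1$ rank one terms whose points lie on $\ell_1\cup\ell_2$.*

*Proof.* Put $w=2m+\kappa+1-n$. This is positive because $\kappa_c\ge n-2m$ everywhere. Let $U\subseteq\mathbb A\otimes\mathbb C^m$ be spanned by the columns of $\mathcal T$ and $w$ generic vectors, so that $\dim U\le2m+\kappa+1$.

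For $a\in\ell_1\cup\ell_2$, the columns of $\mathcal T$ span a subspace of $(\mathbb A/a)\otimes\mathbb C^m$ of codimension $2m-n+\kappa_c(a)\le w-1$. The choices of $w$ vectors that fail to span the quotient by this subspace have codimension at least two. By Lemma 2.2,
$$U\to(\mathbb A/a)\otimes\mathbb C^m\quad\text{is onto for every }a\in\ell_1\cup\ell_2. \tag{3.1}$$

Write $\ell_i=\mathbb P(L_i)$ and $U_i=U\cap(L_i\otimes\mathbb C^m)$. By (3.1), $U_i$ maps onto $(L_i/a)\otimes\mathbb C^m$ for every $a\in\ell_i$. Hence the pencil whose columns form a basis of $U_i$ has all its slices of rank $m$. Lemma 2.1 bounds its rank by $\dim U_i$, so $U_i$ is spanned by rank one elements.

Finally, let $a=\ell_1\cap\ell_2$, so that $\mathbb A/a=L_1/a\oplus L_2/a$. Given $\mathbf u\in U$, use (3.1) to choose $\mathbf u_1\in U$ whose image is the first component of the image of $\mathbf u$. Then $\mathbf u_1\in U_1$ and $\mathbf u-\mathbf u_1\in U_2$. Thus $U=U_1+U_2$ has a basis of rank one elements with points on the two lines. ∎

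Combining this lemma with (2.2) gives a bound for tensors with many thin rows.

**Proposition 3.3.** *If $\mathcal T\in\mathbb A\otimes\mathbb C^n\otimes\mathbb C^n$ has $q<n$ independent thin rows, then*
$$\operatorname{rank}\mathcal T\le\max\{n+q,\ 2n-\mu+1,\ 2n-q+k_c\}+3 .$$

*Proof.* Choose two lines on which $\kappa_c\le k_c$, and then a generic $\Pi$ with $n-q$ rows. By Lemma 2.3, the function $\kappa_c$ of $\Pi\mathcal T$ is bounded on these lines by
$$\kappa=\max\{2q-n,\ q-\mu+1,\ k_c\}+2 .$$
By (2.2) and Lemma 3.2, $\operatorname{rank}\mathcal T\le q+2(n-q)+\kappa+1$. ∎

The next bound will be needed only when all slices are singular.

**Proposition 3.4.** *Every $\mathcal T\in\mathbb A\otimes\mathbb C^n\otimes\mathbb C^n$ satisfies $\operatorname{rank}\mathcal T\le n+\tau+k_c+1$.*

*Proof.* Choose generic coordinates in $\mathbb A$. Then $X_1$ and $X_2$ have rank $\tau$, and $\kappa_c\le k_c$ on the lines $\{a_1=0\}$ and $\{a_2=0\}$. Let $W$ be a common complement of $\operatorname{im}X_1$ and $\operatorname{im}X_2$, and let $\Pi\in\mathbb C^{\tau\times n}$ have kernel $W$.

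For $i=1,2$, every slice $S$ maps $\ker X_i$ into $\operatorname{im}X_i$. Otherwise $X_i+\varepsilon S$ would have rank greater than $\tau$ for small $\varepsilon\neq0$ (cf. [7]). Since $\Pi$ is injective on $\operatorname{im}X_i$, the equations $\Pi X_i\mathbf v=\Pi S\mathbf v=0$ imply $X_i\mathbf v=S\mathbf v=0$. So $\Pi\mathcal T$ and $\mathcal T$ have the same $\kappa_c$ on the two lines.

By Lemma 3.2, $\Pi\mathcal T$ is a sum of at most $2\tau+k_c+1$ terms $\mathbf a\otimes\bar{\mathbf b}\otimes\mathbf c$ with $a_1a_2=0$. Lift $\bar{\mathbf b}$ to $\operatorname{im}X_1$ if $a_2=0$, and to $\operatorname{im}X_2$ otherwise. Subtract the lifted terms from $\mathcal T$.

All three remaining matrices have their columns in $W$. The first two also have their columns in $\operatorname{im}X_1$ and $\operatorname{im}X_2$, respectively, so they vanish. The third has rank at most $\dim W=n-\tau$. ∎

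## 4. Tensors whose slices all have large rank

Throughout this section, $n=4p$ and $h=2p$.

### 4.1. A decomposition with surjective differential

**Lemma 4.1.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_h)$ have distinct diagonal entries, and let $\mathcal T_0$ have slices*
$$T_0(x,y,z)=\begin{bmatrix}yI_h+z\Lambda&xI_h\\xI_h&0\end{bmatrix}.$$
*Then every tensor in some neighborhood of $\mathcal T_0$ has rank at most $7p$.*

*Proof.* Group the indices $i$ and $h+i$ together, in both rows and columns. Then $\mathcal T_0$ is block diagonal with $h$ blocks of size $2\times2$. With $\mathbf d_i=\mathbf e_2+\lambda_i\mathbf e_3$, the $i$th block is
$$\mathbf e_1\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}+\mathbf d_i\otimes\begin{bmatrix}1&0\\0&0\end{bmatrix}
=\sum_{\omega^3=1}\frac{\omega^2}{3}(\mathbf e_1+\omega\mathbf d_i)\otimes\begin{bmatrix}1\\ \omega\end{bmatrix}\otimes\begin{bmatrix}1\\ \omega\end{bmatrix}. \tag{4.1}$$
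To these $3h=6p$ terms we add the $p$ zero terms
$$\mathbf e_3\otimes\mathbf b_k\otimes\mathbf 0,\qquad k=1,\dots,p. \tag{4.2}$$
Here $\mathbf b_k$ is the sum of the first basis vector of block $2k-1$ and the second basis vector of block $2k$.

We show that the map
$$(\mathbb A\times\mathbb C^n\times\mathbb C^n)^{7p}\to\mathbb A\otimes\mathbb C^n\otimes\mathbb C^n$$
which sums $7p$ rank one terms has surjective differential at this decomposition. The lemma then follows from the implicit function theorem.

Write a linear functional on tensors as $\mathbf a\otimes\mathbf b\otimes\mathbf c\mapsto\mathbf b^{\mathsf T}\Phi(\mathbf a)\mathbf c$, where the matrix $\Phi(\mathbf a)$ is linear in $\mathbf a$. If it annihilates the image of the differential, then each term of the decomposition satisfies
$$\mathbf b^{\mathsf T}\Phi(\mathbf a)=0,\qquad \Phi(\mathbf a)\mathbf c=0,\qquad \mathbf b^{\mathsf T}\Phi(\mathbf a')\mathbf c=0\ \text{ for all }\mathbf a'\in\mathbb A. \tag{4.3}$$
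We must deduce that $\Phi=0$.

Let $\Phi_{ij}$ denote the $2\times2$ blocks of $\Phi$. For the terms (4.1), the first two conditions in (4.3) give
$$\begin{bmatrix}1&\omega\end{bmatrix}\big(\Phi_{ij}(\mathbf e_1)+\omega\Phi_{ij}(\mathbf d_i)\big)=0,\qquad 
\big(\Phi_{ij}(\mathbf e_1)+\omega\Phi_{ij}(\mathbf d_j)\big)\begin{bmatrix}1\\ \omega\end{bmatrix}=0 .$$
These equations are quadratic in $\omega$ and hold at three values, so they hold identically. Comparing coefficients yields a scalar $\varphi_{ij}$ with
$$\Phi_{ij}(\mathbf e_1)=\begin{bmatrix}0&0\\0&\varphi_{ij}\end{bmatrix},\quad
\Phi_{ij}(\mathbf d_i)=\begin{bmatrix}0&-\varphi_{ij}\\0&0\end{bmatrix},\quad
\Phi_{ij}(\mathbf d_j)=\begin{bmatrix}0&0\\-\varphi_{ij}&0\end{bmatrix}. \tag{4.4}$$

If $i\ne j$, then $\mathbf e_3=(\mathbf d_i-\mathbf d_j)/(\lambda_i-\lambda_j)$, so (4.4) shows that $\Phi_{ij}(\mathbf e_3)$ is skew-symmetric. If $i=j$, then (4.4) forces $\varphi_{ii}=0$. The third condition in (4.3), at the three values of $\omega$, then shows that $\Phi_{ii}(\mathbf e_3)$ is skew-symmetric. In both cases
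$$\Phi_{ij}(\mathbf e_3)=\psi_{ij}\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$
for a scalar $\psi_{ij}$, and $\psi_{ij}=0$ implies $\Phi_{ij}=0$.

It remains to use the terms (4.2), which give $\mathbf b_k^{\mathsf T}\Phi(\mathbf e_3)=0$. The $j$th block of this row vector is
$$\begin{bmatrix}-\psi_{2k,j}&\psi_{2k-1,j}\end{bmatrix}.$$
Thus every $\psi_{ij}$ vanishes, and $\Phi=0$. ∎

### 4.2. Degeneration

**Proposition 4.2.** *If $\mathcal T\in\mathbb A\otimes\mathbb C^{4p}\otimes\mathbb C^{4p}$ has an invertible slice and $\mu>2p$, then $\operatorname{rank}\mathcal T\le7p+6$.*

*Proof.* Normalize $X_1=I$, so that $\kappa_c=0$ on the line $\{a_1=0\}$. Apply Lemma 2.3 to this line with $d=h$. It gives a matrix $\Pi$ of rank $h$ such that
$$\operatorname{rank}\begin{bmatrix}\Pi\\ \Pi(yX_2+zX_3)\end{bmatrix}\ge2h-2\qquad\text{for all }(y,z)\ne0 .$$
After conjugating the slices we may assume $\Pi=[I_h\ \ 0]$. The upper right block $yP_2+zP_3$ of $yX_2+zX_3$ then has rank at least $h-2$ for all $(y,z)\ne0$.

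We first modify this block. Change $P_2$ by a matrix of rank at most two so that it becomes invertible. Every nontrivial combination of $P_2$ and $P_3$ still has rank at least $h-4$. The eigenspaces of $P_2^{-1}P_3$ therefore have dimension at most four, so this matrix is similar to a direct sum of at most four companion matrices. Changing the last column of each companion matrix prescribes its eigenvalues freely. Hence a change of $P_3$ of rank at most four gives $P_2^{-1}P_3$ distinct eigenvalues.

The resulting tensor $\mathcal T'$ differs from $\mathcal T$ by at most six rank one terms. Swap its two block columns. Change bases in the first block row and column to diagonalize $(P_2,P_3)$, and in the second block row and column to restore the identity matrices. This gives
$$T'(x,y,z)=\begin{bmatrix}yI+z\Lambda&xI+Q_1(y,z)\\xI+Q_2(y,z)&Q_3(y,z)\end{bmatrix},$$
where the $Q_i$ are linear and $\Lambda$ is as in Lemma 4.1. For $\varepsilon\ne0$, the tensor with slices
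$$\begin{bmatrix}\varepsilon^{-1}I&0\\0&I\end{bmatrix}T'(x,\varepsilon y,\varepsilon z)\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix}
=\begin{bmatrix}yI+z\Lambda&xI+\varepsilon Q_1\\xI+\varepsilon Q_2&\varepsilon^2Q_3\end{bmatrix}$$
has the same rank as $\mathcal T'$. It tends to $\mathcal T_0$ as $\varepsilon\to0$, so Lemma 4.1 gives $\operatorname{rank}\mathcal T'\le7p$. ∎

## 5. Maximal rank

### 5.1. Tensors with an invertible slice

**Theorem 5.1.** *Let $R(n)$ be the maximal rank of a complex $3\times n\times n$ tensor with an invertible slice. Then*
$$7\lfloor n/4\rfloor\le R(n)\le7\lceil n/4\rceil+6 .$$
*In particular, $R(n)\le 7n/4+12$.*

*Proof.* Suppose that $X_1$ is invertible. Replacing $T(x,y,z)$ by $\operatorname{diag}(T(x,y,z),x)$ preserves this property and does not lower the rank. Hence $R$ is nondecreasing, and it suffices to treat $n=4p$.

For the upper bound, note that $k_r=k_c=0$ by (2.1) and its transpose. There are four cases.

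*Case I: $\mu\le p$.* Decompose a slice of least rank and the remaining pencil separately. By Lemma 2.1, the rank is at most $p+6p$.

*Case II: $\mu>2p$.* Proposition 4.2 gives rank at most $7p+6$.

*Case III: $p<\mu\le2p$, and $\kappa_r(a),\kappa_c(a)\le p$ for all $a$.* Apply Proposition 3.1 to a slice of least rank. The rank is at most $4p+2p+p+1$.

*Case IV: $p<\mu\le2p$, and $\kappa_r(a)>p$ or $\kappa_c(a)>p$ for some $a$.* After transposing if necessary, there are $p$ independent thin rows. Proposition 3.3 bounds the rank by
$$\max\{5p,\ 8p-\mu+1,\ 7p\}+3=7p+3.$$

The lower bound is known (cf. [1]), and we recall its proof. Let $\mathcal E_p$ have the $4p\times4p$ matrices
$$X_1=I_{4p},\qquad X_2=\begin{bmatrix}0&I_{2p}\\0&0\end{bmatrix},\qquad X_3=\begin{bmatrix}0&I_p\\0&0\end{bmatrix}. \tag{5.1}$$
The substitution lemma [1] states that, given $q$ linearly independent columns of a tensor, one can add combinations of them to the other columns and then delete them so that the rank drops by at least $q$. The same holds for rows.

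Apply it to the first $2p$ columns of $\mathcal E_p$. This leaves the last $2p$ rows independent, so we can then apply it to those rows. Only entries of $X_1$ are modified. Discarding $X_1$ leaves the $2p\times2p$ pencil
$$\left(I_{2p},\ \begin{bmatrix}0&I_p\\0&0\end{bmatrix}\right),$$
which has rank $3p$ by (2.3). Hence $\operatorname{rank}\mathcal E_p\ge2p+2p+3p=7p$. ∎

### 5.2. The Strassen–Ottaviani flattening

Following [9], define
$$\operatorname{rank}_{\rm SO}(\mathcal T)=\operatorname{rank}\begin{bmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{bmatrix}.$$
This number is invariant under changes of basis in all three factors [11].

**Theorem 5.2.** *Every complex $3\times n\times n$ tensor $\mathcal T$ with an invertible slice satisfies*
$$\tfrac12\operatorname{rank}_{\rm SO}(\mathcal T)\le\operatorname{rank}\mathcal T\le\tfrac78\operatorname{rank}_{\rm SO}(\mathcal T)+12 .$$
*Neither coefficient can be improved, even if arbitrary additive constants are allowed.*

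*Proof.* The first inequality is Strassen's bound [13]. It holds because the flattening is linear and has rank two on a rank one tensor.

For the second, normalize $X_1=I$. Block elimination gives
$$\operatorname{rank}_{\rm SO}(\mathcal T)=2n+\operatorname{rank}(X_2X_3-X_3X_2)\ge2n,$$
and Theorem 5.1 applies.

For sharpness, the tensor $(I_n,0,0)$ has rank $n$ and $\operatorname{rank}_{\rm SO}=2n$. In (5.1) we have $X_2X_3=X_3X_2=0$, so $\operatorname{rank}_{\rm SO}(\mathcal E_p)=8p$, while $\operatorname{rank}\mathcal E_p\ge7p$. ∎

### 5.3. Arbitrary tensors

A slice of rank $\tau$ can be made invertible by adding $n-\tau$ rank one terms. Theorem 5.1 therefore gives
$$\operatorname{rank}\mathcal T\le\tfrac74n+(n-\tau)+12 \tag{5.2}$$
for every complex $3\times n\times n$ tensor. When $n-\tau$ is large, the bounds of section 3.2 are stronger.

**Theorem 5.3.** *Every complex $3\times n\times n$ tensor has rank at most $17n/9+12$.*

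*Proof.* For $n\le10$, the trivial bound $3n$ suffices. Let $n\ge11$.

We may assume that the columns of $\mathcal T$ are linearly independent, and likewise the rows. Indeed, a dependent column can be made zero by a change of basis and then replaced by one outside the span of the others. This does not lower the rank. Treating the rows in the same way afterwards keeps the columns independent.

As in Case I above, we may also assume $\mu>n/4$. After transposing if necessary, let $k:=k_c\le k_r$. Put $c=n-\tau$, so that $k\le c$ by (2.1).

Every line contains a point with $\kappa_r\ge k$, so there are at least two such points. Their spaces of thin rows intersect trivially, because the rows of $\mathcal T$ are independent. Thus there are $2k$ independent thin rows, and $k\le n/2$. There are also $k$ independent thin columns.

*Case I: $k>n/9$.* Apply Proposition 3.3 with $q=k+\lceil n/9\rceil\le2k$. We have
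$$n-q\ge\frac{7n}{18}-1\ge\frac n9,\qquad \mu-1>\frac n4-1\ge\frac n9,\qquad q-k\ge\frac n9 .$$
Hence the rank is at most $17n/9+3$.

*Case II: $c-k>n/9$.* Proposition 3.4 bounds the rank by $2n-(c-k)+1\le17n/9+1$.

*Case III: $k\le n/9$ and $c-k\le n/9$.* Use (2.2) to remove $k$ thin rows. The thin columns stay thin under the projection, so we can then remove $k$ of them. The resulting slices have size $n-k\ge\tau$. Since the projections are generic, one of these slices still has rank $\tau$. By (5.2),
$$\operatorname{rank}\mathcal T\le2k+\tfrac74(n-k)+(c-k)+12=\tfrac74n+\tfrac k4+(c-k)+12\le\tfrac{17}{9}n+12. \qquad ∎$$

## 6. Conclusions

For complex $3\times n\times n$ tensors with an invertible slice, the maximal rank is $7n/4+O(1)$. In the same class, the largest ratio of the CP rank to its Strassen–Ottaviani lower bound tends to $7/4$. This gives a worst-case counterpart to the generic statement that motivates the completion method of [9].

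Without an invertible slice, our results place the leading constant of the maximal rank between $7/4$ and $17/9$. By (5.2), a family with a constant larger than $7/4$ must have all its slices of corank proportional to $n$. We expect that no such family exists, but we have not proved this. The real and rectangular cases also remain open. Over the reals, the difficulty is that the slice of least rank and the points carrying thin rows may be nonreal.

## References

[1] B. Alexeev, M. A. Forbes, and J. Tsimerman, *Tensor rank: Some lower and upper bounds*, in 26th IEEE Conference on Computational Complexity, 2011, pp. 283–291.

[2] M. D. Atkinson and S. Lloyd, *Bounds on the ranks of some 3-tensors*, Linear Algebra Appl., 31 (1980), pp. 19–31.

[3] M. D. Atkinson and N. M. Stephens, *On the maximal multiplicative complexity of a family of bilinear forms*, Linear Algebra Appl., 27 (1979), pp. 1–8.

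[4] G. Blekherman and Z. Teitler, *On maximum, typical and generic ranks*, Math. Ann., 362 (2015), pp. 1021–1031.

[5] J. Buczyński and M. Michałek, *The Asymptotics of Maximal Rank of Three-Way Tensors*, preprint, arXiv:2611.34052, 2026.

[6] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[7] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[8] D. Yu. Grigoriev, *Multiplicative complexity of a pair of bilinear forms and of the polynomial multiplication*, in Mathematical Foundations of Computer Science, Lecture Notes in Comput. Sci. 64, Springer, 1978, pp. 250–256.

[9] T. He, S. Hu, and Z.-H. Huang, *A low-rank tensor completion method via Strassen–Ottaviani flattening*, SIAM J. Imaging Sci., 17 (2024), pp. 2242–2276.

[10] J. Ja'Ja', *Optimal evaluation of pairs of bilinear forms*, SIAM J. Comput., 8 (1979), pp. 443–462.

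[11] J. M. Landsberg, *Tensors: Geometry and Applications*, American Mathematical Society, Providence, RI, 2012.

[12] G. Ottaviani, *Symplectic bundles on the plane, secant varieties and Lüroth quartics revisited*, Quad. Mat., 21 (2007), pp. 315–352.

[13] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52/53 (1983), pp. 645–685.

[14] T. Sumi, M. Miyazaki, and T. Sakata, *About the maximal rank of 3-tensors over the real and the complex number field*, Ann. Inst. Statist. Math., 62 (2010), pp. 807–822.
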